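\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Efficient Networks with Separable Connection Costs:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short derivation of the efficient networks in the connection model with separable costs, assuming that agents' costs are distinct and that benefits are positive and strictly decreasing in distance. Heydari, Mosleh and Dalili described these networks as a generalized star on the $m$ cheapest agents, with all other agents isolated. This shape is correct, but their formula for $m$ is false in general. Under the same hypotheses, we show that $m$ must maximize the total utility of an ordinary star on the $m$ cheapest agents, and we determine all efficient networks, including ties. The proof consists of one upper bound and its equality case.
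\end{abstract}

\section{Introduction}

A basic question about a model of network formation is which networks are efficient, that is, maximize the sum of the agents' utilities. In the \emph{connection model} of \citet{jw}, an agent pays for its own links and gains from everyone it can reach, by an amount that falls with distance. For identical agents, Jackson and Wolinsky showed that the complete graph, the star or the empty graph is efficient. Core-periphery and hub-centered efficient networks have since been obtained for agents who differ in their value to others \citep{persitz,song,ov21,ov22}. \citet{govindaraj} considers agent-specific link prices in a related game where the network must be connected.

The closest work is \citet{hmd}, who introduced \emph{separable costs}: agent $i$ pays $c_i$ for each of its links, with $c_1<\dots<c_n$. Their main result, Proposition~1, says that agents $2,\dots,m$ are linked to agent $1$, that two of these agents are linked to each other when the shortcut is worth its cost, and that everyone else is isolated.\footnote{We refer to the arXiv version. The statement, with the same formula for $m$, is repeated in \citet{mlh}.} Their proof, the only one we know, has three stages. It rewires each component around its cheapest node, merges components, and then tests nodes one at a time for membership. The last stage misses the possibility of dropping several nodes together, and \emph{the proposition is false as printed}. Section~\ref{size} gives a counterexample with four agents.

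Here we prove the proposition with the value of $m$ corrected and no added hypothesis. We also determine exactly when the printed value is valid. A single inequality, valid for every network, replaces all three stages. Two ingredients are borrowed. Bounding each indirect benefit by the benefit at distance two is the method of \citet{jw}. Assigning a link to each node and comparing it with a link to the cheapest node appears in Lemma~1 of \citet{hmd}. The simplification is to make this assignment in all components at once and to bound the remaining links by a constant that does not depend on the network. The problem then reduces to choosing the best ordinary star.

\section{Model}

Let $N=\{1,\dots,n\}$ be the set of agents, or nodes. A network $g$ is a set of unordered pairs $ij$ of distinct nodes, called links. Two distinct nodes are \emph{connected} if a path joins them, and $d_{ij}$ is then their distance. Each of the two receives the benefit $b(d_{ij})$, where $b(k)>b(k+1)>0$ for all $k\ge1$. Node $i$ pays $c_i$ per link, where $c_1<\dots<c_n$. A network is \emph{efficient} if it maximizes the total utility
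\[
U(g)=\sum_{\{i,j\}\text{ connected}}2b(d_{ij})-\sum_{ij\in g}(c_i+c_j).
\]

Define the \emph{weight} of a pair as the net gain from linking it rather than leaving it at distance two:
\[
w_{ij}=2b(1)-2b(2)-c_i-c_j .
\]
Weights are strictly decreasing in each index. Let $P(g)$ be the number of connected pairs. A connected pair without a link contributes at most $2b(2)$, so
\begin{equation}\label{basic}
U(g)\le 2b(2)P(g)+\sum_{ij\in g}w_{ij},
\end{equation}
with equality when all connected pairs are at distance at most two. In particular, the star with center $1$ and leaves $2,\dots,m$ has total utility
\begin{equation}\label{star}
S(m)=2b(2)\binom m2+\sum_{j=2}^m w_{1j}
=\sum_{j=2}^m\bigl[2b(1)+2(j-2)b(2)-c_1-c_j\bigr].
\end{equation}
The case $m=1$ is the empty network, with $S(1)=0$.

\subsection{Efficient Structures}

Lemma~\ref{bound} shows that no network improves on the best of these stars by more than the constant
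\[
K=\sum_{2\le i<j\le n}\max(w_{ij},0).
\]
Proposition~\ref{main} follows because this bound is attained.

\begin{lemma}\label{bound}
If $g$ has $n-m+1$ components, counting isolated nodes, then
\[
U(g)\le S(m)+K .
\]
If equality holds, then (a) the neighbors of node $1$ are exactly $2,\dots,m$, and (b) among the pairs that avoid node $1$, the network contains all those of positive weight and none of negative weight.
\end{lemma}

\begin{proof}
Call the cheapest node of each component its root, and let $T$ be the set of the other $m-1$ nodes. Note that $1\notin T$. A connected pair consists of two nodes of $T$, or of a node of $T$ and its root. Hence $P(g)\le\binom{m-1}2+(m-1)=\binom m2$.

For each $j\in T$, choose a link from $j$ to a node $p(j)$ one step closer to its root. The chosen links are distinct, since $j$ is the end farther from the root. Their total weight is
\begin{equation}\label{chosen}
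\sum_{j\in T}w_{p(j)j}\le\sum_{j\in T}w_{1j}\le\sum_{j=2}^m w_{1j}.
\end{equation}
Every neighbor $j$ of node $1$ has $p(j)=1$. The unchosen links therefore avoid node $1$, and their total weight is at most $K$. Substituting these three estimates in \eqref{basic} gives the bound.

Equality in \eqref{chosen} forces $p(j)=1$ for all $j\in T$ and $T=\{2,\dots,m\}$, which gives (a). The unchosen links are then exactly the links that avoid node $1$, and their total weight is $K$ only if (b) holds.
\end{proof}

\begin{proposition}\label{main}
Let costs be separable with $c_1<\dots<c_n$, and let $b$ be positive and strictly decreasing. A network is efficient if and only if, for some $m$ that maximizes $S$ over $\{1,\dots,n\}$, it has the following form:
\begin{enumerate}
\item[(i)] every node $i>m$ is isolated;
\item[(ii)] every node $i$ with $1<i\le m$ is linked to node $1$;
\item[(iii)] for $1<i<j\le m$, the link $ij$ is present if $b(1)-b(2)>(c_i+c_j)/2$ and absent if $b(1)-b(2)<(c_i+c_j)/2$. In case of equality it is optional.
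\end{enumerate}
The maximum total utility is $\max S+K$.
\end{proposition}

\begin{proof}
Let $m$ be any maximizer of $S$. If $i<j$ and $j>m$, then
\[
w_{ij}\le w_{1,m+1}=S(m+1)-S(m)-2m\,b(2)<0 .
\]
So for this $m$, conditions (i)--(iii) are equivalent to (a) and (b). A network satisfying them has $\binom m2$ connected pairs, all at distance at most two. By the equality case of \eqref{basic}, its total utility is $S(m)+K=\max S+K$. By Lemma~\ref{bound}, it is efficient.

Conversely, if $g$ is efficient and has $n-m'+1$ components, then $\max S+K=U(g)\le S(m')+K$. Thus $m'$ maximizes $S$ and equality holds in Lemma~\ref{bound}. So $g$ satisfies (a) and (b), and hence (i)--(iii), for $m'$.
\end{proof}

Let $m^*$ be the smallest maximizer of $S$, and let $g^*$ be the network with $m=m^*$ and no optional links. It is contained in every efficient network. It is the only one when $S$ has a unique maximizer and no equality occurs in (iii).

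\subsection{Characteristics of the Efficient Networks}

\subsubsection{Size of the connected component}\label{size}

For $2\le j\le n$, write
\[
\Delta_j=S(j)-S(j-1)=2b(1)+2(j-2)b(2)-c_1-c_j .
\]
\citet{hmd} take the size of the component to be $\bar m$, the largest $j$ with $\Delta_j>0$. We set $\bar m=1$ if there is no such $j$. Their rule thus finds the last increase of $S$, which need not reach the maximum.

For a counterexample, take $n=4$, $b(1)=4$, $b(2)=3$ and $(c_1,c_2,c_3,c_4)=(1,2,17,18)$. Then $(\Delta_2,\Delta_3,\Delta_4)=(5,-4,1)$, so $\bar m=4$, and the printed statement selects the star on all four nodes. This star has benefits $6\cdot4+6\cdot3=42$ and costs $3\cdot1+2+17+18=40$, so its total utility is $2$. A single link between nodes $1$ and $2$ gives $8-3=5$. The inequalities involved are strict, so the failure persists under small changes of the parameters.

The correct rule can also be written as a threshold. The number $m^*$ is the largest $m$ such that $S(m)>S(k)$ for all $k<m$. Dividing $S(m)-S(k)$ by $m-k$, we see that $m^*$ is the largest $m\le n$ satisfying
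\[
2b(1)+(m+k-3)b(2)>c_1+\frac{c_{k+1}+\dots+c_m}{m-k}
\qquad\text{for all }1\le k<m .
\]
The printed rule imposes only the case $k=m-1$, so $m^*\le\bar m$.

By Proposition~\ref{main}, the printed network is efficient exactly when $\bar m$ maximizes $S$. Since $S$ does not increase after $\bar m$, this happens if and only if
\[
\Delta_{k+1}+\dots+\Delta_{\bar m}\ge0\qquad\text{for all }1\le k<\bar m .
\]
For example, if no negative $\Delta_j$ precedes a positive one, then $\bar m=m^*$ and the printed network is $g^*$.

\subsubsection{Core-periphery structure}

The structural conclusions of \citet{hmd} survive the correction. By (i) and (ii), an efficient network has at most one component with more than one node, and that component has diameter at most two. Moreover, if $ij\in g^*$ with $i<j$, then (ii) and (iii) give $i'j'\in g^*$ whenever $i'<j'$, $i'\le i$ and $j'\le j$. Let $k$ be the largest node that is linked to $k-1$ in $g^*$, with $k=1$ if $g^*$ is empty. Then the core $\{1,\dots,k\}$ is complete. There is no link $ij$ with $k<i<j$, since it would force a link between $i$ and $i+1$. Hence the periphery $\{k+1,\dots,n\}$ has no internal links.

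\section{Conclusion}

With distinct separable costs and positive, strictly decreasing benefits, an efficient network is found by two independent choices. One takes the best star centered at the cheapest node, and one adds every other pair of positive weight. The choices are compatible because the best star already contains both ends of every such pair.

Distinctness of the costs was used only for the equality case of Lemma~\ref{bound}. The networks of Proposition~\ref{main} therefore remain efficient when $c_1\le\dots\le c_n$, although there may then be others. If all costs equal $c$, the increments $\Delta_j$ increase, so $S$ is maximized at $1$ or at $n$. The condition $S(n)>0$ then reads $c<b(1)+(n-2)b(2)/2$, which for geometric benefits is the threshold of \citet{jw}.

\end{document}
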